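# Round complexity of fixed-order Gibbs-label samplers under ESS control

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural sampler DIG-IN (He et al., 2026) refits a model to its own samples. It uses Gibbs soft labels and importance weights that are tempered to keep the effective sample size (ESS) above a threshold. With a fixed reveal order, exact fitting and no damping, it is known to converge. We ask how many rounds this takes.

For $D$ sites, energy range $L\ge2$, and a fixed alphabet and threshold, we prove that $O((L+D)(D+\log L))$ rounds suffice in expectation. For seven symbols and $CD\log D\le L\le 2^{c_0D}$, we construct a nearest-neighbour chain on which training from the uniform law needs $\Omega(DL)$ rounds, provided the ESS is measured on batches of at least logarithmic size. The worst case in this regime is therefore $\Theta(DL)$. Under the same training conditions, a periodic finite-range energy at inverse temperature $C\log D\le\beta\le2^{c_0D}$ needs $\Omega(\beta D^{3/2})$ rounds.

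The delay is caused by the labels. From the uniform law, one-hot labels or annealed Gibbs labels need only $O(\sqrt D\log L)$ expected rounds on every target.

## 1 Introduction

Many problems in statistical physics ask for samples from a law known only through its energy,
$$p(x)\propto e^{-U(x)},\qquad x\in\mathcal A^D,\qquad N=|\mathcal A|\ge 2.$$
Neural samplers approach such a law in rounds: they draw from the current model, reweight the draws, and refit. Every round needs new samples and a new fit, so the number of rounds is a basic measure of cost.

DIG-IN (He et al., 2026) combines two ways of reducing variance. *Gibbs labels* replace each sampled symbol by its conditional law under $p$. *ESS control* raises the importance weights to the largest power $\nu\le1$ that leaves enough effective samples. He et al. prove that the combination converges for a fixed reveal order (their Theorem 3.2(ii) and Proposition B.5). For energies of range $L$, their estimates give $O(D^2L\log(DL))$ rounds.

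Ordinary annealing under an ESS constraint takes about $\sqrt D$ steps, with only a logarithmic dependence on $L$ (Štefankovič et al., 2009). Gibbs labels use more information about the target, so one might expect a better analysis to bring their guarantee down to this level. We show that no analysis can.

- *i)* We construct targets on which the labels keep the admissible exponent at $O(1/L)$ for $\Omega(DL)$ rounds (Section 3.1).
- *ii)* We improve the upper bound until it matches this up to a constant (Section 3.2).
- *iii)* We observe that annealing the labels along with the weights restores the $\sqrt D$ scaling (Section 3.3).

The table summarizes the bounds for $N=7$, a fixed threshold, uniform initialization, batches of size at least $C\log L$, and $CD\log D\le L\le2^{c_0D}$.

| Labels | Worst-case expected rounds | Source |
|---|---|---|
| Gibbs | $O(D^2L\log L)$ | from the estimates of He et al. |
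| Gibbs | $\Theta(DL)$ | Theorems 3.1 and 3.2 |
| One-hot or annealed Gibbs | $O(\sqrt D\log L)$ | Proposition 3.3, after Štefankovič et al. |

At $L=2^{c_0D}$, Gibbs labels can thus need exponentially many rounds where one-hot labels need $O(D^{3/2})$.

## 2 Background: Gibbs labels and ESS control

Write $\operatorname{osc}f=\max f-\min f$, and assume $\operatorname{osc}U\le L$ with $L\ge2$. For positive laws, let $\mathsf d(\mu,\mu')=\operatorname{osc}\log(\mu/\mu')$. This is a metric, it bounds $|\log(\mu/\mu')|$ pointwise, and positive Markov kernels do not increase it.

**Population iteration.** We work in the setting of He et al.'s Proposition B.5. Sites are revealed in the order $1,\dots,D$, and the model is $q_k(x)=\prod_dq_k^d(x^d\mid x^{<d})$ with unrestricted positive heads. Let $w_k=p/q_k$ and $h^d(c\mid x^{-d})=p(X^d=c\mid X^{-d}=x^{-d})$. One round is
$$r_k\propto q_kw_k^{\nu_k},\qquad q_{k+1}^d(c\mid u)=\mathbb E_{r_k}\big[h^d(c\mid X^{-d})\,\big|\,X^{<d}=u\big].\tag{1}$$

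**ESS control.** Fix $\xi\in(0,1)$. Let $\hat{\mathbb E}$ average over $B$ fresh independent draws from $q_k$, where $B=\infty$ means the exact expectation. Set
$$\mathrm{ESS}_k(\nu)=\frac{(\hat{\mathbb E}\,w_k^\nu)^2}{\hat{\mathbb E}\,w_k^{2\nu}},\qquad \nu_k=\max\{\nu\in[0,1]:\mathrm{ESS}_k(\nu)\ge\xi\}.\tag{2}$$
The batch only selects the exponent, and the fit (1) is exact. If $\nu_k=1$, then $q_{k+1}=p$. We write $T=\min\{k:q_k=p\}$.

## 3 Round complexity

We first state the lower bound and explain its mechanism. We then give the matching upper bound and a change of labels that removes the delay. Proofs are in Appendices A–D.

### 3.1 From Gibbs labels to stalled tempering

**Theorem 3.1 (Lower bound).** *For every $\xi\in(0,1)$ there are $c_0,C>0$ such that, for $\mathcal A=\mathbb Z_7$ and $D\ge C$, the following holds. In each case below, the iteration (1)–(2) from the uniform law satisfies*
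$$\|q_k-p\|_{\rm TV}\ge0.99\qquad\text{for all }k\le K,$$
*with probability at least $1-2Ke^{-c_0B}$.*

*(i) If $CD\log D\le L\le2^{c_0D}$, this holds with $K=c_0DL$ for some nearest-neighbour energy $U(x)=\sum_dU_d(x^d,x^{d+1})$ with $\operatorname{osc}U\le L$.*

*(ii) If $6$ divides $D$ and $C\log D\le\beta\le2^{c_0D}$, this holds with $K=c_0\beta D^{3/2}$ for*
$$U(x)=\beta\sum_{i=1}^{D/3}F(x^{3i-3},x^{3i-2},x^{3i-1},x^{3i}),\qquad x^0=0,$$
*where $F$ is one fixed function.*

*The same conclusion holds for every rule that chooses exponents with $\mathrm{ESS}_k(\nu_k)\ge\xi$.*

The construction uses the digits $s_d=x^d-2x^{d-1}$. Their typical values $0,1,2$ cost $0,1,2$ units of energy. Changing $x^d$ preserves $2s_d+s_{d+1}$, so a Gibbs move at low temperature performs a binary carry:
$$(0,2)\to(1,0),\qquad(1,2)\to(2,0).$$

A carry lowers the energy. However, head $d$ learns only the new value of $s_d$, and $s_{d+1}$ is then drawn from its own head. The carry is added on the left and never removed on the right. Training therefore drives the digits to $2$, although the target prefers $0$.

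Tempering can repair a digit only after its right neighbour stops producing carries, so the digits are repaired one after another. Meanwhile, at the left end, a tie in the labels keeps regenerating two outcomes whose energies differ by order $L$. This forces $\nu_k=O(1/L)$, and each of $\Omega(D)$ repairs then takes $\Omega(L)$ rounds.

### 3.2 From convergence to a matching upper bound

Let $\Delta(q)$ be the largest distance $\mathsf d$ between a head of $q$ and the corresponding head of $p$.

**Theorem 3.2 (Upper bound).** *There is $A_N$ such that, for every target, positive initialization and sequence of exponents in $[0,1]$, the iteration (1) satisfies*
$$\mathsf d(q_k,p)\le A_N^D\,\Delta(q_0)\exp\Big(-\tfrac12\sum_{i<k}\nu_i\Big).\tag{3}$$
*Under the rule (2), for every $1\le B\le\infty$,*
$$\mathbb E\,T\le C_{N,\xi}\,(L+D)(D+\log L).$$

In the range of Theorem 3.1(i), this is $O(DL)$. He et al.'s estimate has a prefactor of order $k^{D-1}$, which would cost a factor $\log L$ here. We avoid it by showing that errors in later heads can displace an earlier head by only a bounded multiple of their size, however long they act.

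### 3.3 Beyond labels of the final target

The labels in (1) are conditionals of $p$, while the weighted samples follow $r_k$. From a uniform start, this mismatch can be removed. Put $\beta_0=0$ and $\beta_{k+1}=\beta_k+\nu_k(1-\beta_k)$. In round $k$, use the *annealed labels*, proportional to $h^d(c\mid x^{-d})^{\beta_{k+1}}$. They require no additional energy evaluations.

**Proposition 3.3 (Annealed and one-hot labels).** *Start from the uniform law, and use annealed or one-hot labels in (1). Then $q_k\propto e^{-\beta_kU}$. Under (2), for every target and every $B$,*
$$\mathbb E\,T\le C_\xi\sqrt{D\log N}\,\log L.$$

The counting argument is that of Štefankovič et al., adapted to real energies and sampled ESS. We include it so that all three labels are compared under the same rule.

## 4 Related work

**Tempered neural samplers.** He et al. (2026) is the closest work. We use their iteration, their log-ratio metric and their backward induction over heads. Guo et al. (2026) show that exact proximal updates follow the geometric path from the reference to the target. Qian et al. (2026) bound the length of an ESS-controlled annealing schedule under an assumption on the energy variance.

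**Adaptive cooling.** For integer energies in $\{0,\dots,n\}$ on $A$ states, Štefankovič et al. (2009) construct constant-ESS schedules of length $O(\sqrt{\log A\log n}\,\log\log A)$. Their argument needs the iterates to stay on the geometric path. Gibbs-label iterates leave that path.

**Perturbed Markov chains.** O'Cinneide (1993) controls stationary laws under entrywise relative perturbations. Saloff-Coste and Zúñiga (2010) study stability when the perturbation changes with time. Our Lemma C.1 must also handle nonlinear tempering steps. It uses an invariant polytope, in the spirit of Craciun's (2015) invariant regions for toric differential inclusions. The polytope is the core of a convex game (Shapley, 1971).

## 5 Conclusion

Gibbs labels and ESS control can obstruct each other. In the regime of Theorem 3.1(i), the fixed-order guarantee for DIG-IN improves to $O(DL)$ rounds and no further.

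**Limitations and future work.** We do not treat random reveal orders, damping or approximate fitting, all of which appear in He et al.'s experiments. Our constants are very large, so the results do not predict running times on their benchmarks. We have no matching lower bound for binary alphabets. For finite-range energies with couplings of size $\beta$, a gap remains between $\beta D^{3/2}$ and $\beta D^2$.

## References

- G. Craciun. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860, 2015.
- W. Guo, J. Choi, Y. Zhu, M. Tao, Y. Chen. Proximal diffusion neural sampler. ICLR, 2026.
- J. He, D. Blessing, M. Cheng, Y. Du, C. Domingo-Enrich. Fixed-point neural samplers on discrete spaces. arXiv:2610.01739, 2026.
- C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.
- Y. Qian, Y. Ouyang, Z. Wan, H. Zha. Iterative exact discrete guidance for energy-based sampling. arXiv:2609.37043, 2026.
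- L. Saloff-Coste, J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296, 2010.
- L. S. Shapley. Cores of convex games. *International Journal of Game Theory* 1, 1971.
- D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM* 56, 2009.

## A Properties of the ESS rule

Write $\mathrm{ESS}^\infty_k$ for the ESS with $B=\infty$, and put $\xi'=(1+\xi)/2$. Under any law, a positive variable $Y$ satisfies
$$1-\frac{(\mathbb EY)^2}{\mathbb EY^2}=\min_\alpha\mathbb E(\alpha Y-1)^2.\tag{4}$$

**Lemma A.1.**

*(a) $\mathrm{ESS}_k$ is non-increasing, and $\mathrm{ESS}_k(1)\ge e^{-2\mathsf d(q_k,p)}$.*

*(b) Suppose $\nu\le1$ is determined before batch $k$ is drawn and $\mathrm{ESS}_k^\infty(\nu)\ge\xi'$. Then $\nu_k\ge\nu$ with conditional probability at least $1/2$.*

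*(c) $\mathrm{ESS}_k^\infty(\nu)\ge e^{-2\nu(L+D\log N)}$ for $\nu\le1/2$.*

*(d) Replacing weights $Y$ by $Y\wedge R$, with $R>0$, does not decrease their ESS.*

*Proof.* (a) The function $\psi(\nu)=\log\hat{\mathbb E}w_k^\nu$ is convex, and $\log\mathrm{ESS}_k(\nu)=2\psi(\nu)-\psi(2\nu)$. Also $\mathrm{ESS}_k(1)\ge(\min w_k/\max w_k)^2$.

(b) By (4), $\mathbb E[1-\mathrm{ESS}_k(\nu)]\le1-\mathrm{ESS}_k^\infty(\nu)\le(1-\xi)/2$. Apply Markov's inequality.

(c) Rescale the weight to $w=e^{\max U-U}/q_k\ge1$. Then $\mathbb Ew^\nu\ge1$, and Jensen's inequality gives $\mathbb Ew^{2\nu}\le(\mathbb Ew)^{2\nu}\le(e^LN^D)^{2\nu}$.

(d) Let $m_i=\hat{\mathbb E}(Y\wedge R)^i$. The derivative of $\log(m_1^2/m_2)$ in $R$ is almost everywhere $2\hat{\mathbb P}(Y>R)(1/m_1-R/m_2)$. This is nonpositive because $m_2\le Rm_1$. ∎

## B Stalled tempering: proof of Theorem 3.1

### B.1 Gibbs labels perform carries

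Take a rooted forest on the sites, in which the parent $v^+$ of $v$ is revealed after $v$. Sites outside the forest carry no energy. They stay uniform and independent, and we ignore them. Define the digits
$$s_v=x^v-2\sum_{u:\,u^+=v}x^u\pmod 7.$$
Some non-root leaves are called *coins*. All other sites are *ordinary*. The energy is $U=\sum_v\lambda_vf_v(s_v)$, with the following costs.

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| ordinary, $f(s)$ | 0 | 1 | 2 | 7 | 4 | 7 | 7 |
| coin, $f_\circ(s)$ | 0 | 2 | 8 | 8 | 8 | 8 | 8 |

The couplings satisfy $\lambda\le\lambda_v\le\Lambda$ and $1\le\lambda_v/\lambda_{v^+}\le3/2$. Coins and their parents have coupling $\Lambda$. Under $p$, the digits are independent with laws $\pi_v\propto e^{-\lambda_vf_v}$.

**Independence is preserved.** Suppose the digits are independent under $q_k$, with laws $\mu_{k,v}$. This holds for uniform $q_0$. Under $r_k$ they are then independent with laws $\tilde\mu_{k,v}\propto\mu_{k,v}^{1-\nu_k}\pi_v^{\nu_k}$.

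For a non-root $v$, changing $x^v$ affects only $s_v$ and $s_{v^+}$, and it preserves $t=2s_v+s_{v^+}\bmod7$. In digit coordinates, the label is therefore
$$H_v(s\mid t)\propto\exp\big(-\lambda_vf_v(s)-\lambda_{v^+}f(t-2s)\big).$$
The prefix $x^{<v}$ is a function of earlier digits, so it is independent of $t$. Hence the digits are independent under $q_{k+1}$, with $\mu_{k+1,v}=\mathbb E_{r_k}H_v(\cdot\mid t)$. At a root, $\mu_{k+1,v}=\pi_v$.

Every label has log-oscillation at most $15\lambda_v$, and so does every average of labels. Thus $\mathsf d(\mu_{k,v},\pi_v)\le23\lambda_v$ for all $k$, and
$$\big|\log(\tilde\mu_{k,v}/\mu_{k,v})\big|\le23\nu_k\lambda_v.\tag{5}$$

Put $\delta=6e^{-\lambda/2}$ and $\chi(t)=\min(2,\lfloor t/2\rfloor)$ for $t\in\{0,\dots,6\}$.

**Lemma B.1.** *At an ordinary non-root site, $H_v(\chi(t)\mid t)\ge1-\delta$. At a coin, $H_v(\{0,1\}\mid t)\ge1-\delta$, and $H_v(0\mid t)=H_v(1\mid t)$ for $t\in\{2,4\}$.*

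*Proof.* For an ordinary site, let $\rho=\lambda_v/\lambda_{v^+}$. In units of $\lambda_{v^+}$, a pair $(s,s')$ costs $\rho f(s)+f(s')$. The pair $(\chi(t),t-2\chi(t))$ costs $t-(2-\rho)\chi(t)\le\min(t,5)$. Its competitors are as follows.

- A pair containing $3$, $5$ or $6$ costs at least $7$.
- Any other pair with $s=4$ has $t=s'+1$ and costs at least $t+3$.
- The pair $(2,4)$ has $t=1$ and costs at least $6$.
- Every remaining competitor has $2s+s'=t$ as integers and $s<\chi(t)$. It costs $t-(2-\rho)s$.

Each of the six competitors thus loses by at least $1/2$.

At a coin, in units of $\Lambda$, the choice $s=0$ costs at most $7$ and every $s\ge2$ costs at least $8$. For $t\in\{2,4\}$, both $s=0$ and $s=1$ cost $t$. ∎

### B.2 Wrong digits are repaired one at a time

The *depth* of an ordinary site $v$ is the number of non-root sites of coupling $\lambda$ on the path from $v$ to its root, including $v$. Suppose that $n$ *marked* coins have parents of depth at least $j$. Define
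$$\tau=\sqrt{\frac{200\log(2/\xi)}n},\qquad\bar\nu=\frac\tau\Lambda,\qquad K_0=\frac j{400\bar\nu},$$
and assume
$$\tau\le10^{-4},\quad\Lambda\ge1,\quad\lambda\ge8\log\frac1{\bar\nu},\quad j\ge2\log_2\frac1{\bar\nu},\quad\sum_v\lambda_v^2\le6n\Lambda^2.\tag{6}$$
Then $\bar\nu\le10^{-4}$, $\delta\le6\bar\nu^4$, and $\theta_v:=23\bar\nu\lambda_v\le1/400$.

For an ordinary site, define the deficit
$$W_{k,v}=2\mu_{k,v}(0)+\mu_{k,v}(1)+2\mu_{k,v}(\{3,4,5,6\}).$$
Call $v$ *high* in round $k$ if $W_{k,v}\le0.9$. This implies $\mu_{k,v}(2)\ge0.1$.

**Lemma B.2.** *If $1\le k\le K_0$ and $\nu_0,\dots,\nu_{k-1}\le\bar\nu$, then every ordinary site of depth at least $j$ is high in round $k$.*

*Proof.* Later exponents do not affect $q_k$, so we may assume that all exponents are at most $\bar\nu$. Fix an ordinary non-root $v$.

**First round.** By (5), each value of $t$ has probability within a factor $e^{\pm1/400}$ of $1/7$ under $r_0$. The map $\chi$ takes each of the values $0$ and $1$ twice. So $W_{1,v}\le\frac67e^{1/400}+2\delta\le0.87$.

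**Later rounds.** For $k\ge1$, every ordinary digit has mass at most $\delta$ on $\{3,4,5,6\}$. After tempering, this mass is at most $2\delta$. For $s,s'\in\{0,1,2\}$,
$$\chi(2s+s')=\min\big(2,\ s+\mathbf 1\{s'=2\}\big).$$
Let $\tilde W\le e^{\theta_v}W_{k,v}$ be the deficit of $\tilde\mu_{k,v}$. A digit's deficit drops by one when $s\in\{0,1\}$ and $s'=2$. It can rise, by at most two, only if $s'\ge3$ or the label departs from $\chi$. Hence
$$W_{k+1,v}\le\tilde W-\tilde\mu_{k,v}(\{0,1\})\,\tilde\mu_{k,v^+}(2)+6\delta.$$
Since $\tilde\mu_{k,v}(\{0,1\})\ge\tilde W/2-2\delta$,
$$W_{k+1,v}\le e^{\theta_v}\big(1-\tfrac12\tilde\mu_{k,v^+}(2)\big)W_{k,v}+8\delta.\tag{7}$$
The coefficient of $W_{k,v}$ is always at most $e^{\theta_v}$. If $v^+$ is high, then $\tilde\mu_{k,v^+}(2)\ge0.09$, and the coefficient is at most $0.96$.

**A child outlasts its parent.** Suppose $v^+$ is high in rounds $1,\dots,m$, where $m\ge0$. By (7),
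$$W_{k,v}\le0.87\cdot0.96^{k-1}+200\delta\qquad(1\le k\le m+1),$$
so $v$ is high through round $m+1$.

Suppose in addition that $\lambda_v=\lambda$, and let $G=\lfloor1/(100\bar\nu)\rfloor$. For $0\le i\le\min(m,G)$, (7) gives
$$W_{m+1+i,v}\le e^{i\theta_v}\big(0.87\cdot0.96^m+(200+8i)\delta\big)\le0.87+e^{G\theta_v}(200+8G)\delta.$$
Here $G\theta_v\le\lambda/4$ and $200+8G\le1/\bar\nu\le e^{\lambda/8}$. The last term is therefore at most $6e^{-\lambda/8}<0.03$. So $v$ is high through round $m+1+\min(m,G)$.

**Accumulating the delay.** Start at a root with $m=0$ and move toward a leaf. After $\lfloor\log_2(1/\bar\nu)\rfloor\le j/2$ sites of coupling $\lambda$, doubling has brought $m$ to at least $G$. Each further such site adds at least $G\ge1/(200\bar\nu)$. At depth $j$ we have $m\ge j/(400\bar\nu)=K_0$. ∎

### B.3 Coins keep the exponent small

**Lemma B.3.** *Suppose $0\le k\le K_0$ and $\nu_0,\dots,\nu_{k-1}\le\bar\nu$. Then every marked coin has $\mu_{k,v}(0),\mu_{k,v}(1)\ge1/50$. Moreover, $\mathrm{ESS}_k(\bar\nu)<\xi$ except with conditional probability at most $2e^{-c_0B}$, where $c_0>0$ depends only on $\xi$.*

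*Proof.* The first claim is clear for $k=0$. For $k\ge1$, Lemma B.1 reduces it to showing that $t\in\{2,4\}$ has probability at least $0.08$ under $r_{k-1}$. For $k=1$, this probability is at least $\frac27e^{-1/400}$. For $k\ge2$, Lemmas B.1 and B.2 bound it below by
$$\tilde\mu_{k-1,v}(\{0,1\})\,\tilde\mu_{k-1,v^+}(2)\ge0.09(1-2\delta).$$

**Exact ESS.** Let $Y_v=(\pi_v/\mu_{k,v})^{\bar\nu}$. At a marked coin, $Y_v(0)/Y_v(1)\ge(e^{2\Lambda}/50)^{\bar\nu}\ge e^\tau$. By (4), one minus the ESS of $Y_v$ is at least
$$\frac1{50}\min_\alpha\sum_{s=0,1}(\alpha Y_v(s)-1)^2=\frac{(Y_v(0)-Y_v(1))^2}{50\,(Y_v(0)^2+Y_v(1)^2)}\ge\frac{(1-e^{-\tau})^2}{100}\ge\frac{\tau^2}{200}.$$
The exact ESS is a product over independent digits, with every factor at most one. Thus $\mathrm{ESS}_k^\infty(\bar\nu)\le e^{-n\tau^2/200}=\xi/2$.

**Sampled ESS.** Scale $Y\propto w_k^{\bar\nu}$ so that $\mathbb EY=1$. Then $\mathbb EY^2\ge2/\xi$. The variable $\log Y$ has nonpositive mean, and it is a sum of independent terms with ranges at most $\theta_v$. Hoeffding's lemma and (6) give
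$$\mathbb EY^4\le\exp\Big(2\sum_v\theta_v^2\Big)\le C_1(\xi).$$
For $R^2=10C_1$, it follows that $\mathbb E(Y\wedge R)^2\ge\mathbb EY^2-C_1/R^2\ge0.9\,\mathbb EY^2$. By Hoeffding's inequality, outside an event of probability $2e^{-c_0B}$,
$$\hat{\mathbb E}(Y\wedge R)\le1.1,\qquad\hat{\mathbb E}(Y\wedge R)^2\ge0.8\,\mathbb EY^2.$$
Lemma A.1(d) now gives $\mathrm{ESS}_k(\bar\nu)\le1.21\,\xi/1.6<\xi$. ∎

By Lemma A.1(a), $\mathrm{ESS}_k(\bar\nu)<\xi$ forces every admissible $\nu_k$ to be below $\bar\nu$. Let $K\le K_0$. Induction and a union bound show that, with probability at least $1-2Ke^{-c_0B}$, the bounds on the marked coins hold in all rounds $k\le K$.

Consider the event that all marked coins equal $0$. In those rounds it has $q_k$-probability at most $(49/50)^n$, while its $p$-probability is at least $1-6ne^{-2\Lambda}$. In both constructions below, $10^{10}\le n\le D$ and $\Lambda\ge\log D$. So $\|q_k-p\|_{\rm TV}\ge0.99$.

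### B.4 Choosing the forest

Throughout, $c_0$ is small enough and $C$ is large enough in terms of $\xi$.

**Proof of (i).** Set
$$n=\lceil2\cdot10^{10}\log(2/\xi)\rceil,\qquad j=\Big\lfloor\frac D{3n}\Big\rfloor,\qquad\Lambda=\frac L{48n},\qquad\lambda=\frac\Lambda{j+1}.$$
Use $n$ disjoint paths. Starting from its root, each path has $j+1$ sites of coupling $\lambda$. It continues with couplings $\min(\Lambda,(3/2)^i\lambda)$, $i=1,2,\dots$, until $\Lambda$ is reached, and it ends in a marked coin.

A path has $j+O(\log j)\le D/n$ sites. Place it on consecutive sites, with the coin first and the root last. The energy then has only nearest-neighbour terms.

The couplings on a path sum to at most $6\Lambda$. This gives $\operatorname{osc}U\le48n\Lambda=L$ and the last condition in (6). Also $\frac12\cdot10^{-4}\le\tau\le10^{-4}$, $1/\bar\nu\le L$ and $\lambda\ge L/(48D)$. The remaining conditions therefore follow from $CD\log D\le L\le2^{c_0D}$. Finally, $K_0=j\Lambda/(400\tau)\ge c_0DL$.

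**Proof of (ii).** Set $n=j=D/6$ and $\lambda=\Lambda=\beta$. Take a path of $2n$ ordinary sites. Give each of them an additional ordinary child, and give that child a coin. Reveal each triple in the order coin, child, path site, with the root's triple last. The energy has the stated form, with
$$F(a,z,y,x)=f_\circ(z)+f(y-2z)+f(x-2y-2a).$$
Mark the $n$ coins farthest from the root. Their parents have depth at least $n$, and $\sum_v\lambda_v^2=6n\beta^2$. Now $\tau=\Theta_\xi(D^{-1/2})$ and $1/\bar\nu=\Theta_\xi(\beta\sqrt D)$. So (6) follows from $D\ge C$ and $C\log D\le\beta\le2^{c_0D}$, and $K_0\ge c_0\beta D^{3/2}$. ∎

## C The matching upper bound: proof of Theorem 3.2

### C.1 Bounded perturbations do not accumulate

Let $P(a,y)$ be a positive law on $[N]\times\mathcal Y$, with $\mathcal Y$ finite and first marginal $\pi$. Put $Q^*(a,c)=\sum_yP(y\mid a)P(c\mid y)$. A *$b$-step* is a map of one of two types.

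- **Tempering:** $\mu$ goes to the normalization of $\mu^{1-\nu}(\pi')^\nu$, where $\nu\in[0,1]$ and $\mathsf d(\pi',\pi)\le b$.
- **Labelling:** $\mu$ goes to $\mu Q$, where $Q$ is a Markov kernel with $e^{-b}Q^*\le Q\le e^bQ^*$ entrywise.

**Lemma C.1.** *Every sequence of $b$-steps started at $\pi$ stays within distance $C_Nb$ of $\pi$, where $C_N$ depends only on $N$.*

*Proof.* The case $b=0$ is immediate, so let $b>0$.

**The polytope.** Order the symbols so that $\pi_1\le\dots\le\pi_N$. Put $M=2^{N+4}N^3e^{5b}$ and $\varepsilon=1-e^{-b}$. For nonempty $S\subseteq[N]$ and any $R\subseteq[N]$, define
$$m(S)=\pi_{\min S}\,M^{\sum_{i\in S}2^{i-1}},\qquad V(R)=\sum_{\emptyset\ne S\subseteq R}m(S).$$
For $a\notin S$, let $S^a=\{a\}\cup\{i\in S:i>a\}$. Passing from $S$ to $S^a$ raises the exponent of $M$ by at least one. Hence
$$\frac{m(S^a)}{\pi_a}\ge M\,\frac{m(S)}{\pi_c}\qquad(c\in S,\ a\notin S).\tag{8}$$
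Let $\mathcal P$ consist of the laws $(\pi+\varepsilon\gamma)/(1+\varepsilon V([N]))$, where $\gamma\in\mathbb R^N$ satisfies
$$\gamma(R)\ge V(R)\ \text{ for all }R,\qquad\gamma([N])=V([N]).$$
This polytope is nonempty, since we may place each mass $m(S)$ on an element of $S$. The constraints give
$$M\pi_a\le\gamma_a\le\sum_{S\ni a}m(S)\le2^NM^{2^N}\pi_a.$$
So every $\mu\in\mathcal P$ has $\mathsf d(\mu,\pi)\le\log(1+\varepsilon2^NM^{2^N})\le C_Nb$. For the last step, use $\varepsilon\le b$ when $b\le1$, and $\log M=O_N(b)$ otherwise.

It remains to show that both types of step preserve $\mathcal P$. This also gives $\pi\in\mathcal P$, by tempering with $\nu=1$ and $\pi'=\pi$.

**Tempering steps.** Suppose $\mu\in\mathcal P$ has $\gamma(R)=V(R)$ for a proper nonempty $R$. Take $c\in R$ and $a\notin R$. The constraints for $R\setminus\{c\}$ and $R\cup\{a\}$ give
$$\gamma_c\le\sum_{c\in S\subseteq R}m(S),\qquad\gamma_a\ge m(S^a)\ \text{ for all }S\subseteq R.$$
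Let $M'=2^{-N}M$. By (8), $\gamma_a/\pi_a\ge M'\gamma_c/\pi_c$. Since also $\gamma_a/\pi_a\ge M'$,
$$\frac{\mu_a/\pi_a}{\mu_c/\pi_c}\ge\frac{1+\varepsilon M'}{1+\varepsilon}>1+\varepsilon e^b=e^b.$$
Thus $\log(\pi'/\mu)$ is strictly larger at every point of $R$ than at every point outside $R$.

Along a path $\mu_\nu\propto\mu_0^{1-\nu}(\pi')^\nu$ we have, for $\nu<1$,
$$\frac{\mathrm d}{\mathrm d\nu}\mu_\nu(R)=\frac1{1-\nu}\operatorname{Cov}_{\mu_\nu}\Big(\mathbf 1_R,\log\frac{\pi'}{\mu_\nu}\Big).$$
This is positive whenever $\mu_\nu\in\mathcal P$ and the constraint for $R$ is tight. The path therefore cannot leave $\mathcal P$.

**Labelling steps.** The matrix $\pi_aQ^*(a,c)=\sum_yP(y)P(a\mid y)P(c\mid y)$ is symmetric and positive semidefinite. For $a\le c$, Cauchy–Schwarz and $\pi_a\le\pi_c$ give $Q^*(c,a)^2\le Q^*(c,c)$. Therefore
$$\pi_aQ(a,c)\ge e^{-2b}\pi_cQ(c,a)\ \text{ for all }a,c,\qquad Q(c,a)^2\le e^{3b}Q(c,c)\ \text{ for }a\le c.\tag{9}$$

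Fix a proper nonempty $R$, and put $\phi(a)=Q(a,R)$. Then
$$(\gamma Q)(R)=\int_0^1\gamma(\{\phi>z\})\,\mathrm dz\ge\sum_Sm(S)\min_S\phi=V(R)+J_+-J_-,$$
where
$$J_+=\sum_{S\not\subseteq R}m(S)\min_S\phi,\qquad J_-=\sum_{\emptyset\ne S\subseteq R}m(S)\max_S(1-\phi).$$

We claim that $J_-\le J_+/2$. Fix a nonempty $S\subseteq R$, and let $\kappa=e^{-3b}/(4N^2)$. If some element of $S$ has $\phi<\kappa$, let $c$ be the largest such element. Otherwise, let $c$ minimize $\phi$ on $S$. Choose $a\notin R$ to maximize $Q(c,a)$. In both cases,
$$Q(c,a)\ge\frac{1-\phi(c)}N\ge\frac{\max_S(1-\phi)}{2N}.$$

In the first case $Q(c,a)\ge1/(2N)$ and $Q(c,c)<\kappa$, so (9) forces $a>c$. In both cases, then, every $i\in S$ with $i>a$ has $\phi(i)\ge\kappa$. Hence $\min_{S^a}\phi\ge\kappa Q(a,c)$. By (8) and (9),
$$J_+\ge\kappa\,m(S^a)Q(a,c)\ge\kappa Me^{-2b}m(S)Q(c,a)\ge2^{N+1}m(S)\max_S(1-\phi).$$
Summing over the at most $2^N$ sets $S$ proves the claim.

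Finally, let $I=\sum_{a\notin R}\pi_a\phi(a)$. The singleton terms give $J_+\ge MI$. By (9),
$$(\pi Q)(R)-\pi(R)\ge-(e^{2b}-1)I\ge-2\varepsilon e^{2b}I\ge-\varepsilon J_+/2.$$
Therefore $((\pi+\varepsilon\gamma)Q)(R)\ge\pi(R)+\varepsilon V(R)$. Total mass is conserved, so $\mathcal PQ\subseteq\mathcal P$. ∎

### C.2 From one head to the whole sampler

**A round consists of two steps.** Define
$$e_k^d=\max_u\mathsf d\big(q_k^d(\cdot\mid u),\,p(X^d=\cdot\mid X^{<d}=u)\big),\qquad b_k^d=2\sum_{d'>d}e_k^{d'}.$$
Fix $d$ and a prefix $u$. Let $P(a,y)$ be the target law of $(X^d,X^{>d})$ given $u$. Abbreviate $b=b_k^d$, $\nu=\nu_k$ and $\mu=q_k^d(\cdot\mid u)$. The chain rule gives $|\log(q_k(y\mid u,a)/P(y\mid a))|\le b/2$. Hence
$$z(a)=\sum_yq_k(y\mid u,a)^{1-\nu}P(y\mid a)^\nu\in[e^{-\nu b/2},e^{\nu b/2}].$$

We have $r_k(a\mid u)\propto\mu_a^{1-\nu}\pi_a^\nu z(a)$. This is a tempering $b$-step with $\pi'\propto\pi z^{1/\nu}$, or the identity if $\nu=0$. The new head is obtained by then applying
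$$Q(a,c)=\sum_yr_k(y\mid u,a)P(c\mid y).$$
Since $r_k(y\mid u,a)/P(y\mid a)\in[e^{-b/2},e^{b/2}]$, this is a labelling $b$-step.

**Decay.** Let $\Gamma_k=\sum_{i<k}\nu_i$. For $j\le k$, apply these same maps from round $j$ onward to $\pi$ in place of the actual head. Tempering contracts the distance between the two trajectories by the factor $1-\nu_i$, and labelling does not increase it. Lemma C.1 gives
$$e_k^d\le e^{-(\Gamma_k-\Gamma_j)}e_j^d+C_N\max_{j\le i<k}b_i^d,\tag{10}$$
where an empty maximum is zero.

Over any finite horizon, let $E_d=\max_ke^{\Gamma_k/2}e_k^d$. In (10), take the largest $j$ with $\Gamma_k-\Gamma_j\ge2$, or $j=0$ if there is none. Then $\Gamma_k-\Gamma_j\le3$, and
$$E_d\le\Delta(q_0)+\tfrac12E_d+9C_N\sum_{d'>d}E_{d'}.$$
Backward induction on $d$ gives $2\sum_dE_d\le A_N^D\Delta(q_0)$, uniformly in the horizon. Since $\mathsf d(q_k,p)\le2\sum_de_k^d$, this proves (3).

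**Counting rounds.** The heads of $q_1$ and of $p$ are averages of Gibbs labels, whose log-oscillation is at most $L$. So $\Delta(q_1)\le2L$. Apply (3) from round $1$. By Lemma A.1(a), the rule selects $\nu_k=1$ once $\sum_{1\le i<k}\nu_i$ exceeds a threshold of size $O_{N,\xi}(D+\log L)$.

By Lemma A.1(b) and (c), each round has conditional probability at least $1/2$ of satisfying
$$\nu_k\ge\min\Big\{\frac12,\ \frac{\log(1/\xi')}{2(L+D\log N)}\Big\}.$$
The expected wait for each such round is at most two, and $O_{N,\xi}((L+D)(D+\log L))$ of them suffice. ∎

## D Annealed and one-hot labels: proof of Proposition 3.3

If $q_k\propto e^{-\beta_kU}$, then $r_k\propto e^{-\beta_{k+1}U}$. The annealed labels are the single-site conditionals of $r_k$. For either kind of label, the tower property thus gives $q_{k+1}=r_k$.

Shift $U$ so that $\min U=1$, and put $\psi(\beta)=\log\sum_xe^{-\beta U(x)}$. The function $g=-\psi'$ is non-increasing with values in $[1,L+1]$, and $\psi(0)-\psi(1)\le D\log N+1$. A step of length $h$ from $\beta$ has $-\log\mathrm{ESS}^\infty=a-a'$, where
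$$a=\psi(\beta)-\psi(\beta+h),\qquad a'=\psi(\beta+h)-\psi(\beta+2h).$$

Let $\kappa=\log(1/\xi')$, and let $h_k$ be the largest $h\le1-\beta_k$ with $a-a'\le\kappa$. Call round $k$ *good* if $\beta_{k+1}\ge\beta_k+h_k$. By Lemma A.1(b), this has conditional probability at least $1/2$. A good round either ends the run or satisfies
$$\kappa=a_k-a_k'\le a_k\log\frac{a_k}{a_k'}\le a_k\ell_k,\qquad\ell_k:=\log\frac{g(\beta_k)}{g(\beta_k+2h_k)}.$$
Over rounds of the second kind, $\sum a_k\le D\log N+1$ and $h_k\ge\kappa/(L+1)$.

Suppose a point $x$ lies in $[\beta_k,\beta_k+2h_k]$ for several such rounds. From one of them to the next, $x-\beta_k$ at least halves. It starts at no more than $2$, and it is at least $\kappa/(L+1)$ in all but the last. So these intervals overlap at most $O_\xi(\log L)$ times, which gives $\sum\ell_k=O_\xi(\log^2L)$.

By Cauchy–Schwarz, the number of such rounds is at most
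$$\kappa^{-1/2}\sum\sqrt{a_k\ell_k}=O_\xi\big(\sqrt{D\log N}\,\log L\big).$$
The expected wait for each good round is at most two, which proves the bound. ∎
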